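# Min-Max Bias Among All Equivariant Regression Estimates, for Elliptical Carriers and Normal or Logistic Errors of Known Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Yohai and Zamar minimized the maximum asymptotic bias of regression estimates over an ε-contamination neighborhood within two special classes, and asked for the solution among all regression equivariant estimates. We give that solution for every ε < 1/2 and every number p of carriers, for a class of error laws which contains the normal and the logistic. The carriers are elliptical with unknown scatter matrix and have unimodal marginals; the last condition is automatic for p ≥ 3 when there is no atom at the origin. The min-max bias equals the classical two-point lower bound. At the multivariate normal model it is tan[πε/(2(1−ε))], whatever the value of p. The optimal estimate is equivariant under all nonsingular linear transformations of the carriers. It depends on ε, on the error law (including its scale) and on the radial law of the carriers. The result extends to models with an intercept. Some condition on the errors is necessary: in an example with double exponential errors, no equivariant estimate attains the bound for small ε.

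## 1. Introduction

Huber (1964) proved that the median has the smallest maximum bias among translation equivariant estimates of location. His lower bound comes from two models whose contamination neighborhoods share a distribution. The same argument gives a lower bound in regression, and the question is whether an equivariant estimate attains it.

Martin, Yohai and Zamar (1989), cited below as MYZ, showed that the median of the slopes does so when p = 1. For general p, their Theorem 4.2 identifies a least quantile estimate as min-max among M-estimates with general scale, and their Theorem 5.1 solves the problem among GM-estimates. In their Section 7 they ask whether there is a min-max bias estimate among all regression equivariant estimates.

Yohai and Zamar (1993) extended the optimality of least quantile estimates to the residual admissible class. He and Simpson (1993) established the two-point bound for general parametric families. They showed that minimum distance estimates [see Donoho and Liu (1988)] come within a dimension-free factor of it, and that locally linear estimates cannot be min-max in high dimensions. The closest earlier result is that of Maronna and Yohai (1993), whose equivariant projection estimates have a maximum bias bounded by roughly twice the lower bound. Adrover and Ruiz (2025) review the subsequent literature on maximum bias.

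Here we remove the factor two, for every ε < 1/2, when the errors are normal or logistic with known scale and the carriers are elliptical with known radial law and unimodal marginals. The main difficulty is that an equivariant estimate cannot know the scatter matrix of the carriers. The models compatible with a contaminated distribution have different scatter matrices, and each measures bias in its own norm. We must therefore show that a family of differently shaped ellipsoids has a common point. We deduce this from a new inequality for the upper envelope of weighted translates of the error density.

Section 2 describes the model, the lower bound and the estimate. Section 3 proves the envelope inequality. Section 4 contains the main result, Theorem 4.1, and its version for samples. Section 5 verifies our condition on the errors for the normal and logistic laws and shows that it cannot be omitted. Section 6 treats the intercept, and Section 7 compares the biases with those in MYZ.

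## 2. General setup and the central estimate

### 2.1. The target model and maximum bias

Let $G_0$ be a spherical distribution on $\mathbb R^p$ and $F_0$ a distribution on $\mathbb R$. For $\theta\in\mathbb R^p$ and $A$ positive definite, let $H_{\theta,A}$ be the law of $(y,x)$, where

$$y=x'\theta+u,\qquad A^{-1/2}x\sim G_0,\qquad u\sim F_0,$$

and $u$ is independent of $x$. Write $\|t\|_A=(t'At)^{1/2}$. Throughout, $0<\varepsilon<1/2$ and $\eta=\varepsilon/(1-\varepsilon)$. The neighborhood $V_\varepsilon(\theta,A)$ consists of the laws $(1-\varepsilon)H_{\theta,A}+\varepsilon H^*$ with $H^*$ arbitrary. These are the probability measures $H\ge(1-\varepsilon)H_{\theta,A}$.

As in MYZ, a functional $T$ is *regression equivariant* if replacing $(y,x)$ by $(y+x'b,\,C'x)$, with $C$ nonsingular, replaces $T$ by $C^{-1}(T+b)$. Its maximum bias is

$$B_\varepsilon(T)=\sup\{\|T(H)-\theta\|_A:\ H\in V_\varepsilon(\theta,A)\},$$

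which does not depend on $(\theta,A)$.

We use the following assumptions, where $J(v)=f_0(F_0^{-1}(v))$.

**A1.** $F_0$ has a positive, symmetric, continuously differentiable and strictly log-concave density $f_0$.

**A2.** For $1/2\le v<1$ and $0<\lambda\le\lambda'\le1$,

$$\frac{\lambda(2-\lambda)}{J(\lambda v)}+\frac{\lambda'(2-\lambda')}{J(\lambda'(1-v))}\le\frac2{J(v)}.$$

**A3.** Under $G_0$, the coordinate $x_1$ has a unimodal density.

Under A1, $J$ is concave and symmetric about 1/2. Normal and logistic laws satisfy A1 and A2 (Theorem 5.1). For $p\ge3$, A3 holds for every spherical $G_0$ without an atom at the origin. Indeed, $x_1$ is then a scale mixture of the density proportional to $(1-t^2)^{(p-3)/2}$ on $(-1,1)$.

### 2.2. The lower bound

For $s\ge0$ put

$$\tau(s)=2F_0(s)-1,\qquad g(s)=E_{G_0}\tau(s|x_1|),\qquad B^*_\varepsilon=g^{-1}(\eta).$$

Under A1 and A3, $\tau$ and $g$ are continuous and concave, and they increase strictly from 0 to 1. Moreover,

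$$s\mapsto g(1/s)=P(|x_1|\ge s|u|)\quad\text{is convex on }(0,\infty),\tag{2.1}$$

because $|x_1|$ has a nonincreasing density.

The *envelope* of finitely many models is the measure whose density is the maximum of their densities, taken with respect to a common dominating measure. Their neighborhoods have a common element if and only if the envelope has mass at most $1/(1-\varepsilon)=1+\eta$.

The next lemma is the known bound [Huber (1964), He and Simpson (1993), Maronna and Yohai (1993)].

**Lemma 2.1.** *Assume A1 and A3. Every regression equivariant $T$ satisfies $B_\varepsilon(T)\ge B^*_\varepsilon$.*

*Proof.* Let $\|\theta\|=B_\varepsilon^*$. The envelope of $H_{\theta,I}$ and $H_{-\theta,I}$ has mass $1+g(\|\theta\|)=1+\eta$, so some $H$ lies in both neighborhoods. One of $\|T(H)-\theta\|$ and $\|T(H)+\theta\|$ is at least $\|\theta\|$. □

### 2.3. The central estimate

For $H$ in the union of the neighborhoods, let

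$$\mathcal S(H)=\{(\theta,A):H\in V_\varepsilon(\theta,A)\},\qquad R_H(t)=\sup_{(\theta,A)\in\mathcal S(H)}\|t-\theta\|_A .$$

We define $T^*(H)$ to be the minimizer of $R_H$. Taking the center of the set of compatible parameters is a standard device in optimal recovery [Micchelli and Rivlin (1977)]; see Riedel (1991) for bias robustness in models generated by groups. What has to be proved is that $\min_tR_H(t)\le B^*_\varepsilon$.

## 3. A lower bound for envelopes of translates

For $W>0$ and $s\ge0$ let $K(W,s)=W\tau(s/W)$, and let $K(0,s)=0$. Since $\tau$ is concave and increasing with $\tau(0)=0$, $K$ is nondecreasing in each argument, and

$$K(W,s)+K(W',s')\le K(W+W',s+s'),\tag{3.1}$$

$$K(W,s+s')\le K(W,s)+K(W,s').\tag{3.2}$$

A *configuration* of size $k$ consists of:

- locations $m_1,\dots,m_k\in\mathbb R$;
- weights $w_1,\dots,w_k\ge0$;
- a probability vector $(\pi_1,\dots,\pi_k)$;
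- a nonnegative matrix $(W_{ij})$ whose $i$th row and $i$th column each have sum at most $\pi_i$.

To a configuration we attach the numbers

$$M=\int\max_i w_if_0(y-m_i)\,dy,\qquad D=\sum_iw_i\Big[\pi_i+\sum_jK\big(W_{ij},\pi_i\pi_j|m_i-m_j|\big)\Big].$$

We shall prove that $M\ge D$. We first treat a special case by constructing a partition of the line, and then reduce the general case to it.

### 3.1. The case of a dominant end point

**Lemma 3.1.** *Assume A1 and A2. Suppose that $k\ge2$, $m_1<\dots<m_k$, all $\pi_i>0$, $w_1=\max_iw_i$ and $\pi_1\ge1/2$. Then $M\ge D$.*

*Proof.* Let $Q(t)=\sum_{m_i\le t}\pi_i$ for $t\ge m_1$, let $Q(t)=\pi_1$ for $t<m_1$, and let $\bar Q=1-Q$. For $l\ge2$ put

$$a_l=\sum_{i<l}\pi_i(m_l-m_i)=\int_{m_1}^{m_l}Q(t)\,dt,\qquad \tau_l=\tau(a_l).$$

By (3.1) and the bound on column $l$, the terms $K$ with indices $(i,l)$, $i<l$, sum to at most $K(\pi_l,\pi_la_l)=\pi_l\tau_l$. By the bound on row $l$, so do those with indices $(l,i)$, $i<l$. Since $w_i\le w_1$,

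$$D\le w_1\Big(\pi_1+\sum_{l\ge2}\pi_l\tau_l\Big)+\sum_{l\ge2}w_l\pi_l(1+\tau_l).\tag{3.3}$$

Let $\beta_l$ be the continuous solution on $(-\infty,m_l]$ of

$$\beta_l'=J(\bar Q\beta_l)/\bar Q,\qquad \beta_l(m_l)=1+\tau_l .$$

For $t<m_l$ we have $\pi_l\le\bar Q(t)\le1/2$. On an interval where $Q$ is constant, the equation says that $F_0^{-1}(\bar Q\beta_l)$ has slope 1. Hence $\beta_l$ exists, is strictly increasing, takes values in $(0,2)$ and tends to 0 at $-\infty$.

Define $t_l$ by $\beta_l(t_l)=1-\tau_l$. For $1/2<v<F_0(a_l)$, let $\lambda(v)$ and $\lambda'(v)$ be the values of $2\bar Q$ at the points where $\beta_l=2v$ and $\beta_l=2(1-v)$, respectively. Then $\lambda(v)\le\lambda'(v)\le1$. A change of variables and A2 give

$$\int_{t_l}^{m_l}Q\,dt=\frac12\int_{1/2}^{F_0(a_l)}\left[\frac{\lambda(2-\lambda)}{J(\lambda v)}+\frac{\lambda'(2-\lambda')}{J(\lambda'(1-v))}\right]dv\le\int_{1/2}^{F_0(a_l)}\frac{dv}{J(v)}=a_l .$$

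Thus $t_l\ge m_1$, that is,

$$\beta_l(m_1)\le1-\tau_l.\tag{3.4}$$

For $m_1\le t\le m_k$ put

$$U(t)=\sum_{l:\,m_l>t}\pi_l\beta_l(t),\qquad c(t)=t-F_0^{-1}(U(t)).$$

Then $0<U(t)<1$ for $t<m_k$, and $c(m_k)=\infty$. Between consecutive locations, concavity of $J$ gives

$$U'=\sum_{l:\,m_l>t}\frac{\pi_l}{\bar Q}J(\bar Q\beta_l)\le J(U),$$

so $c'\ge0$. At $m_l$, $l\ge2$, the function $U$ drops by $\pi_l(1+\tau_l)$ and $c$ jumps upward. Therefore the intervals $C_1=(-\infty,c(m_1))$ and $C_l=(c(m_l-),c(m_l))$, $l\ge2$, are disjoint.

Since $\int_{c(t)}^\infty f_0(y-t)\,dy=U(t)$, we have

$$\int_{C_l}f_0(y-m_l)\,dy=\pi_l(1+\tau_l),\qquad l\ge2,$$

and, by (3.4),

$$\int_{C_1}f_0(y-m_1)\,dy=1-U(m_1)\ge\pi_1+\sum_{l\ge2}\pi_l\tau_l .$$

Hence $M\ge\sum_iw_i\int_{C_i}f_0(y-m_i)\,dy$ is at least the right side of (3.3). □

### 3.2. The general case

**Theorem 3.1.** *Assume A1 and A2. Then $M\ge D$ for every configuration.*

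*Proof.* We use induction on $k$. For $k=1$, $M=D=w_1$. Let $k\ge2$. A point with $\pi_i=0$ can be deleted without changing $D$ or increasing $M$, so we assume that all $\pi_i>0$. Order the locations increasingly.

(a) *Two locations coincide.* Merge the two points, adding their masses, their rows and their columns, and keeping the larger weight. This leaves $M$ unchanged and, by (3.1), does not decrease $D$. The induction hypothesis applies.

In the remaining cases the locations are distinct.

(b) *The largest weight is $w_r$ for some $1<r<k$.* We form two configurations with the same $\pi$ and $W$. In the first, marked $L$, every point $i>r$ is given location $m_r$ and weight $w_r$. In the second, marked $R$, the same is done to every point $i<r$.

The function $w_rf_0(y-m_r)$ dominates those with $i>r$ on $y\le m_r$, and those with $i<r$ on $y\ge m_r$. Hence

$$M=M^L+M^R-w_r.$$

We also have $w_i=w_i^L+w_i^R-w_r$, $w_i\le\min(w_i^L,w_i^R)$ and

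$$|m_i-m_j|=|m_i^L-m_j^L|+|m_i^R-m_j^R|.$$

By (3.2), $D\le D^L+D^R-w_r$. Both new configurations fall under (a), so $M\ge D$.

(c) *The largest weight is $w_1=w_k$.* Let $d=m_k-m_1$. Keeping only the two end points gives $M\ge w_1(1+\tau(d/2))$. With $Q(t)=\sum_{m_i\le t}\pi_i$,

$$\sum_{i,j}\pi_i\pi_j|m_i-m_j|=2\int_{m_1}^{m_k}Q(1-Q)\,dt\le d/2 .$$

By (3.1), $D\le w_1(1+K(1,d/2))\le M$.

(d) *The largest weight is attained only at one end point.* By symmetry let this be $m_1$. Lemma 3.1 covers $\pi_1\ge1/2$, so suppose that $q=\pi_1<1/2$.

Let the first weight vary between $\max_{j\ge2}w_j$ and its given value, and the first location between its given value and $m_2$. Keep everything else fixed. It suffices to prove $M\ge D$ at a point $(w_1,m_1)$ which minimizes $M-D$ over this rectangle. If $m_1=m_2$ or $w_1=\max_{j\ge2}w_j$ at that point, then (a), (b) or (c) applies. Otherwise we may still decrease $w_1$ and increase $m_1$, so

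$$\partial(M-D)/\partial w_1\le0,\qquad \partial(M-D)/\partial m_1\ge0.\tag{3.5}$$

We compute these derivatives and show that (3.5) is impossible.

By A1, each ratio $f_0(y-m_j)/f_0(y-m_1)$, $j\ge2$, is strictly increasing. So there is $e\in[0,\infty]$ such that $w_1f_0(y-m_1)$ is strictly the largest of the $k$ functions for $y<m_1+e$, and is not the largest for $y>m_1+e$. Differentiating under the integral,

$$\partial M/\partial w_1=F_0(e),\qquad\partial M/\partial m_1=-w_1f_0(e).$$

Put $r_j=m_j-m_1$ and

$$\omega=\frac1{1-q}\sum_{j\ge2}\pi_j\big(1-F_0(qr_j)\big)>0 .$$

Since $W_{1j}\le\pi_j$,

$$\partial D/\partial w_1\le q+\sum_{j\ge2}\pi_j\tau(qr_j)=1-2(1-q)\omega\le1-\omega .$$

The first inequality in (3.5) now gives $\omega\le1-F_0(e)\le1/2$. Hence $f_0(e)\ge J(\omega)$.

Since $W_{1j}\le\pi_j$ and $W_{j1}\le\pi_j$, the argument of $\tau$ in each nonzero term of $D$ with indices $(1,j)$ or $(j,1)$ is at least $qr_j$. Using $w_j\le w_1$ and the concavity of $J$, we obtain

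$$-\frac{\partial D}{\partial m_1}\le4qw_1\sum_{j\ge2}\pi_jf_0(qr_j)\le4q(1-q)w_1J(\omega)<w_1f_0(e)=-\frac{\partial M}{\partial m_1}.$$

This contradicts the second inequality in (3.5). □

## 4. Optimality among all equivariant estimates

### 4.1. Finitely many models

**Lemma 4.1.** *Assume A1–A3. If the envelope of $H_{\theta_1,A_1},\dots,H_{\theta_k,A_k}$ has mass at most $1+\eta$, then there is a $t$ with $\|t-\theta_i\|_{A_i}\le B_\varepsilon^*$ for all $i$.*

*Proof.* Put $d_{ij}=\|\theta_i-\theta_j\|_{A_i}$. This matrix need not be symmetric. Let $G_i$ be the carrier law of the $i$th model, and let $m_i(x)=x'\theta_i$. By sphericity of $G_0$,

$$E_{G_i}\tau\big(s|m_i(x)-m_j(x)|\big)=g(sd_{ij}),\qquad s\ge0.\tag{4.1}$$

Let $w_i(x)$ be the density of $G_i$ with respect to $G_1+\dots+G_k$. Fix $\pi$ and $W$ as in Section 3, not depending on $x$. Apply Theorem 3.1 for each $x$ and integrate. The integral of $M$ is the mass of the envelope, so

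$$\sum_{i,j}W_{ij}\,g(\pi_i\pi_jd_{ij}/W_{ij})\le\eta,\tag{4.2}$$

where terms with $W_{ij}=0$ are omitted.

We now choose $\pi$ and $W$. Take $\delta>0$ with $\eta+g(\delta)<1$. On the probability simplex define the continuous functions

$$c_j(\pi)=\sum_i\pi_i(d_{ij}+\delta),\qquad h_i(\pi)=\sum_j\frac{\pi_j(d_{ij}+\delta)}{c_j(\pi)}-1 .$$

They satisfy $\sum_i\pi_ih_i(\pi)=0$. Following Nash (1951), apply Brouwer's theorem to the map $\pi_i\mapsto(\pi_i+h_i^+)/(1+\sum_jh_j^+)$. At a fixed point, $h_i^+=\pi_i\sum_jh_j^+$. Multiplying by $h_i$ and summing gives $\sum_i(h_i^+)^2=0$. Thus

$$\sum_j\pi_j(d_{ij}+\delta)/c_j\le1\qquad\text{for every }i.\tag{4.3}$$

Put $W_{ij}=\pi_i\pi_j(d_{ij}+\delta)/c_j$. Column $j$ has sum $\pi_j$, and by (4.3) row $i$ has sum at most $\pi_i$. Subadditivity of $g$, (4.2) and Jensen's inequality give

$$\sum_j\pi_jg(c_j)=\sum_{i,j}W_{ij}\,g\Big(\frac{\pi_i\pi_j(d_{ij}+\delta)}{W_{ij}}\Big)\le\eta+\sum_{i,j}W_{ij}\,g\Big(\frac{\pi_i\pi_j\delta}{W_{ij}}\Big)\le\eta+g(\delta).$$

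Let $\bar c=(\sum_j\pi_j/c_j)^{-1}$. By (2.1), $g(\bar c)\le\sum_j\pi_jg(c_j)$.

The numbers $\lambda_j=\bar c\,\pi_j/c_j$ sum to 1. For $t=\sum_j\lambda_j\theta_j$ and every $i$, (4.3) yields

$$\|t-\theta_i\|_{A_i}\le\sum_j\lambda_jd_{ij}\le\bar c\le g^{-1}(\eta+g(\delta)).$$

Let $\delta\to0$ and take a limit point of $t$ in the convex hull of the $\theta_j$. □

### 4.2. The min-max bias

**Theorem 4.1.** *Assume A1–A3. For every $p\ge1$ and $0<\varepsilon<1/2$, the functional $T^*$ is well defined, regression equivariant and Fisher consistent, and*

$$B_\varepsilon(T^*)=B_\varepsilon^*\le B_\varepsilon(T)$$

*for all regression equivariant $T$.*

*Proof.* Let $\mathcal S(H)$ be nonempty. By Lemma 4.1, the compact ellipsoids

$$\{t:\|t-\theta\|_A\le B^*_\varepsilon\},\qquad(\theta,A)\in\mathcal S(H),$$

have the finite intersection property. Hence they have a common point. The function $R_H$ is lower semicontinuous and tends to infinity with $\|t\|$, so it attains a minimum $R\le B_\varepsilon^*$.

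Suppose that $t_1\ne t_2$ are minimizers, and put $a=t_1-t_2$ and $\gamma=\inf_{\mathcal S(H)}\|a\|_A$. If $\gamma=0$, then $H$ gives mass at least $1-\varepsilon-o(1)$ to arbitrarily thin slabs of carriers orthogonal to $a$. But $H$ lies in some neighborhood, so by A3 such slabs have mass at most $\varepsilon+o(1)$. Therefore $\gamma>0$. The parallelogram identity now gives

$$R_H\big((t_1+t_2)/2\big)^2\le R^2-\gamma^2/4,$$

a contradiction. So the minimizer is unique.

The transformation in Section 2.1 maps $(\theta,A)$ to $(C^{-1}(\theta+b),C'AC)$. It preserves $\|t-\theta\|_A$ when $t$ is transformed like $\theta$. Uniqueness therefore implies equivariance. Since $H_{0,I}$ is invariant under $x\mapsto-x$, it follows that $T^*(H_{0,I})=0$.

Finally, if $H\in V_\varepsilon(\theta,A)$, then $\|T^*(H)-\theta\|_A\le R\le B_\varepsilon^*$. Lemma 2.1 completes the proof. □

### 4.3. Estimates based on a sample

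An empirical distribution $H_n$ belongs to none of the neighborhoods, so we allow a tolerance. Let $d(H,H')$ be the supremum of $|H(C)-H'(C)|$ over half-spaces $C\subset\mathbb R^{p+1}$. Let $\mathcal S_n$ be the set of $(\theta,A)$ such that $d(H',H_n)\le n^{-1/4}$ for some $H'\in V_\varepsilon(\theta,A)$.

Let $T_n$ minimize $R_n(t)=\sup_{\mathcal S_n}\|t-\theta\|_A$. When this does not determine a unique point, use any fixed equivariant estimate. Then $T_n$ is regression equivariant.

**Theorem 4.2.** *Assume A1–A3. For independent observations from any $H\in V_\varepsilon(\theta_0,A_0)$,*

$$\limsup_{n\to\infty}\|T_n-\theta_0\|_{A_0}\le B_\varepsilon^*\quad\text{almost surely}.$$

*Proof.* By the Vapnik–Chervonenkis inequality, almost surely $d(H_n,H)\le n^{-1/4}$ for all large $n$. We work on this event, on which $(\theta_0,A_0)\in\mathcal S_n$ eventually.

Take $(\theta_n,A_n)\in\mathcal S_n$ along any subsequence, with associated laws $H_n'$. Then $d(H_n',H)\to0$, so $H_n'\to H$ weakly by the Cramér–Wold theorem. Since $(1-\varepsilon)H_{\theta_n,A_n}\le H_n'$, the laws $H_{\theta_n,A_n}$ are tight. Hence $A_n$ and $\|\theta_n\|_{A_n}$ are bounded.

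A singular limit point of $A_n$ would force $H(a'x=0)\ge1-\varepsilon$ for some $a\ne0$, whereas $H(a'x=0)\le\varepsilon$. Consequently $(\theta_n,A_n)$ has a convergent subsequence with positive definite limiting scatter. Passing to the limit in $(1-\varepsilon)H_{\theta_n,A_n}\le H_n'$ shows that the limit belongs to $\mathcal S(H)$.

It follows that for large $n$ the sets $\mathcal S_n$ lie in a fixed compact set of parameters, so that $R_n$ has a unique minimizer. It also follows that $\limsup_nR_n(t)\le R_H(t)$ for each $t$. The result is now a consequence of Theorem 4.1 and

$$\|T_n-\theta_0\|_{A_0}\le R_n(T_n)\le R_n(T^*(H)).\qquad\square$$

## 5. The condition on the errors

### 5.1. Normal and logistic errors

We use the following result of Sampford (1953): the normal hazard rate $r(z)=\varphi(z)/(1-\Phi(z))$ satisfies $0<r'<1$ and $r''>0$ on $\mathbb R$.

**Theorem 5.1.** *Centered normal and logistic laws satisfy A1 and A2.*

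*Proof.* A1 is clear, and A2 does not depend on the scale. For the standard logistic law, $J(v)=v(1-v)$. For the standard normal law, with $v=1-\Phi(z)$,

$$\frac{J(v)}{v(1-v)}=r(z)+r(-z),\qquad\frac{J(v)^2}{v(1-v)}=r(z)r(-z).\tag{5.1}$$

The first function is even and convex in $z$, so it is nonincreasing in $v\in(0,1/2]$. The second is even and log-concave, because $(\log r)''=r'-1<0$. So it is nondecreasing in $v\in(0,1/2]$.

Fix $v\ge1/2$ and write $\bar v=1-v$. For both laws, $J(\lambda v)/[\lambda(2-\lambda)]$ is nonincreasing in $\lambda\in(0,1]$. This is immediate where $\lambda v\ge1/2$. Where $\lambda v\le1/2$, it is the product of the nonincreasing functions $J(\lambda v)/[\lambda v(1-\lambda v)]$ and $v(1-\lambda v)/(2-\lambda)$.

It therefore suffices to prove A2 for $\lambda=\lambda'$. With $\rho(s)=\lambda J(s)/J(\lambda s)$, this reads

$$\rho(v)+\rho(\bar v)\le\frac2{2-\lambda}.\tag{5.2}$$

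For the logistic law the left side is

$$\frac{\bar v}{1-\lambda v}+\frac v{1-\lambda\bar v}=\frac{1-\lambda+2\lambda v\bar v}{1-\lambda+\lambda^2v\bar v}.\tag{5.3}$$

This is nondecreasing in $v\bar v$ and equals $2/(2-\lambda)$ at $v\bar v=1/4$, which proves (5.2). For the normal law we distinguish two ranges of $\lambda$.

(i) *$\lambda\le0.28$.* Monotonicity of the first function in (5.1) gives

$$\rho(\bar v)\le\frac v{1-\lambda\bar v}\le1-(1-\lambda)\bar v .$$

If $\lambda v\le\bar v$, it also gives $\rho(v)\le\bar v/(1-\lambda v)$, and (5.3) applies. If $\lambda v>\bar v$, monotonicity of the second function gives

$$\rho(v)\le\Big(\frac{\lambda\bar v}{1-\lambda v}\Big)^{1/2}\le\frac\lambda2+\frac{\bar v}{2(1-\lambda)}\le\frac\lambda2+(1-\lambda)\bar v,$$

since $2(1-\lambda)^2\ge1$. The sum is then at most $1+\lambda/2\le2/(2-\lambda)$.

(ii) *$\lambda\ge0.28$.* As a function of $-\log(1-\Phi(z))$, $r^2$ has derivative $2r'(z)$, and so it is convex. Since $J(s)/s=r(z)$ at $s=1-\Phi(z)$, the tangent inequality gives

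$$\rho(1-\Phi(z))\le(1+\kappa\,n(z))^{-1/2},$$

where

$$\kappa=\min\{2,\,-2\log\lambda\},\qquad n(z)=\frac{r'(z)}{r(z)^2}=\int_0^\infty te^{-zt-t^2/2}\,dt .$$

By the Cauchy–Schwarz inequality, $n(z)n(-z)\ge n(0)^2=1$. Hence, for some $n>0$, the left side of (5.2) is at most

$$L=(1+\kappa n)^{-1/2}+(1+\kappa/n)^{-1/2}.$$

Put $Y=[(1+\kappa n)(1+\kappa/n)]^{-1/2}$, so that $0<Y\le1/(1+\kappa)$. Then $L^2=1+2Y+(1-\kappa^2)Y^2$. This is nondecreasing on the range of $Y$ because $\kappa\le2$. Thus $L^2\le4/(1+\kappa)$.

It remains to check that $1+\kappa\ge(2-\lambda)^2$. First, $3\ge1.72^2$. Second, $1-2\log\lambda-(2-\lambda)^2$ vanishes at $\lambda=1$ and has derivative $-2(1-\lambda)^2/\lambda\le0$. □

When $u$ and $x_1$ are standard normal, $u/x_1$ is Cauchy and $g(s)=(2/\pi)\arctan s$. This gives the following.

**Corollary 5.1.** *Let $F_0=N(0,1)$ and $G_0=N(0,I_p)$. For all $p\ge1$ and $0<\varepsilon<1/2$, the smallest maximum bias of a regression equivariant estimate is*

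$$\tan\frac{\pi\varepsilon}{2(1-\varepsilon)} .$$

### 5.2. An example in which the bound is not attained

**Theorem 5.2.** *Let $p=2$, let $f_0(u)=e^{-|u|}/2$, and let $G_0$ have density $e^{-\|x\|}/(2\pi)$. With the infimum taken over regression equivariant $T$,*

$$\liminf_{\varepsilon\to0}\frac{\inf_TB_\varepsilon(T)}{B_\varepsilon^*}\ge\frac{16}{9\sqrt3}>1 .$$

*Proof.* Let $v_1,v_2,v_3$ be unit vectors at mutual angles $2\pi/3$. Consider the three models

$$\theta_i=\delta v_i,\qquad A_i=\exp\{-\delta(2v_iv_i'-I)\}.$$

Let $\psi_i$ be the angle between $\operatorname{sgn}(y)x$ and $v_i$. Since $\det A_i=1$, the derivative of the $i$th log density at $\delta=0$ is

$$\|x\|\big(\cos\psi_i-\tfrac12\cos2\psi_i\big)=\|x\|\big(\tfrac34-(\cos\psi_i-\tfrac12)^2\big).$$

Any two of the $\cos\psi_i$ have sum at most 1, so this derivative is largest for the index with $|\psi_i|\le\pi/3$. Also $E\|x\|=2$. By dominated convergence, the envelope has mass

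$$1+\frac{6\delta}\pi\int_0^{\pi/3}\big(\cos\psi-\tfrac12\cos2\psi\big)\,d\psi+o(\delta)=1+\frac{9\sqrt3}{4\pi}\,\delta+o(\delta).$$

The three neighborhoods therefore intersect for some $\delta\sim4\pi\eta/(9\sqrt3)$. Every $t$ satisfies $\max_i\|t-\theta_i\|_{A_i}\ge\delta e^{-\delta/2}$, so this is a lower bound for $B_\varepsilon(T)$. On the other hand, $g(s)\sim sE|x_1|=4s/\pi$, so $B_\varepsilon^*\sim\pi\eta/4$. □

The same calculation applies to $f_0(u)\propto\exp\{-(a^2+u^2)^{1/2}\}$, with $\operatorname{sgn}(y)$ in the regression score replaced by $y/(a^2+y^2)^{1/2}$. Both first-order constants tend to those above as $a\to0$. These densities satisfy A1, so A2 cannot be omitted from Theorem 4.1.

## 6. Including the intercept

Now let $y=\alpha+x'\theta+u$ and $A^{-1/2}(x-\mu)\sim G_0$, with $\alpha$ and $\mu$ also unknown. Equivariance is extended to translations of $y$ and of $x$. For an estimation error $(a,t)$ in $(\alpha,\theta)$, the *slope bias* is $\|t\|_A$ and the *total bias* is

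$$[(a+\mu't)^2+\|t\|_A^2]^{1/2}.$$

When $G_0=N(0,I_p)$, the total bias is the root mean squared error of the fitted regression function.

**Theorem 6.1.** *Let $0<\varepsilon<1/2$.*

(i) *Under A1–A3, the min-max slope bias among equivariant estimates is $B_\varepsilon^*$, and it is attained.*

(ii) *If $F_0=N(0,1)$ and $G_0=N(0,I_p)$, the same holds for the total bias.*

*Proof.* The two models in Lemma 2.1 give both lower bounds. For the upper bounds, take $m_i(x)=\alpha_i+x'\theta_i$ in Lemma 4.1. Let $d_{ij}$ be the bias of the $j$th parameter value under the $i$th model. The proof of that lemma needs only the triangle inequality and the inequality "≥" in (4.1).

In case (i), $m_i-m_j$ is distributed under $G_i$ as $a+d_{ij}x_1$ is under $G_0$, for some constant $a$. By A3, $|a+d_{ij}x_1|$ is stochastically at least as large as $d_{ij}|x_1|$. This gives the required inequality.

In case (ii), $\xi=m_i-m_j$ is $N(a,\sigma^2)$ with $a^2+\sigma^2=d_{ij}^2$. For $\lambda>0$,

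$$Ee^{-\lambda\xi^2/2}=(1+\lambda\sigma^2)^{-1/2}\exp\Big\{-\frac{\lambda a^2}{2(1+\lambda\sigma^2)}\Big\}\le(1+\lambda d_{ij}^2)^{-1/2}.$$

The right side is the corresponding expectation for $N(0,d_{ij}^2)$. The required inequality follows from Craig's formula

$$1-\tau(z)=\frac2\pi\int_0^{\pi/2}\exp\{-z^2/(2\sin^2\psi)\}\,d\psi .$$

In both cases the central estimate is defined with the relevant norm, and the proof of Theorem 4.1 applies. For uniqueness in (ii), note that an error $(a,0)$ has total bias $|a|$ under every model. □

## 7. Comparing min-max bias estimates

Table 1 compares Corollary 5.1 with the values reported in Table 1 of MYZ. At $\varepsilon=0.05$, the best M-estimate with general scale has about six times the smallest possible bias. The bias of the optimal GM-estimate with estimated covariance grows quickly with $p$. Theorem 4.1 shows that this growth is avoidable: under A1–A3, the min-max bias with $p$ carriers of unknown scatter is the same as with the single carrier $x_1$.

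**Table 1.** *Maximum biases at the multivariate normal model*

| Estimate | ε = 0.05 | ε = 0.10 | ε = 0.15 | ε = 0.20 |
|---|---|---|---|---|
| Min-max S, any $p$ | 0.49 | 0.77 | 1.05 | 1.37 |
| Optimal GM, $p=2$ | 0.11 | 0.25 | 0.42 | 0.68 |
| Optimal GM, $p=5$ | 0.19 | 0.49 | 2.85 | ∞ |
| Optimal GM, $p=10$ | 0.31 | ∞ | ∞ | ∞ |
| $T^*$, any $p$ | 0.083 | 0.18 | 0.28 | 0.41 |

The estimate $T^*$ uses $\varepsilon$, $F_0$ and $G_0$. It is regression equivariant in the sense of MYZ. Unlike S-estimates and projection estimates, however, it is not equivariant under rescaling of $y$, and we have not determined the min-max bias in the smaller class having that additional property. Nor do we give an efficient algorithm or a rate of convergence for $T_n$.
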